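# Fitting Potts Models of Protein Sequences with Masked Graph Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for protein design, including GVP-GNN, generate a sequence with a causally masked decoder on a nearest-neighbor graph. We bound the depth that such a decoder needs to fit a Potts model on an idealized backbone, allowing it unlimited width and an arbitrary encoder. In the chain order used by GVP-GNN, the worst-case depth is linear in the length of the protein. In a uniformly random order, no depth brings the order-averaged loss to zero. We then construct an order from the structure alone in which depth $O(\epsilon^{-1}\log^3(1/\epsilon)\log\log(1/\epsilon))$ attains excess log-perplexity $\epsilon$ at every length. This requires bounded couplings and a neighbor graph that joins residues within two interactions of each other. Under the same assumptions, some backbones require depth $\Omega(\epsilon^{-1}\log(1/\epsilon))$ in every order fixed before sampling, so the construction is optimal up to logarithmic factors.

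## 1 Introduction

A model for protein design assigns probabilities to amino acid sequences given a backbone, and is commonly scored by its perplexity on native sequences. Jing et al. (2021) lowered the perplexity on the CATH 4.2 benchmark from 6.55 to 5.29 by equipping a graph neural network with geometric vector perceptrons. Their network, GVP-GNN, improves how the structure is read. To write the sequence, it follows Ingraham et al. (2019): residues are generated in chain order by three *masked* layers of message passing on the graph of 30 nearest neighbors.

How far can such a network be improved while it keeps this decoder? Masking lets a residue receive sequence information only from earlier neighbors, which in turn receive it only from their earlier neighbors. Information therefore travels along *increasing* paths. Statistical dependence follows different routes. Two residues that both touch a later residue are typically correlated, even when the shortest increasing path between them runs through much of the protein.

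We quantify this mismatch for Potts models, the standard pairwise models of protein sequences. On one densely packed lattice backbone, a strongly coupled model has perplexity about 2.11, while chain-order decoders of sublinear depth have perplexity at least about 4.47. Neither a better encoder nor more channels can close the gap. Randomizing the order, as ProteinMPNN does (Dauparas et al., 2022), creates a worst-case gap that persists at every depth.

Our main result is that a well-chosen order removes the dependence on length. Suppose that the couplings are bounded and that residues within two interactions are neighbors in the network. Then depth nearly linear in $1/\epsilon$ gives excess log-perplexity $\epsilon$. We also prove that, in the worst case, no order improves on this by more than logarithmic factors. All of these results concern what a decoder can represent. They do not measure how much of the perplexity on CATH is due to masking.

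## 2 Related Work

Autoregressive models of interacting variables differ in how earlier values reach the current position. We review two mechanisms and then the choice of order.

**Masked networks.** A masked network evaluates all conditionals of a training example in one pass. The closest precedent for our obstruction is the *blind spot* of PixelCNN, a set of earlier pixels that masked convolutions never reach. Van den Oord et al. (2016) identified it and removed it by using two convolutional stacks on the image grid. We study the analogous effect on irregular graphs. We know of no earlier bounds on the depth of a masked graph decoder when its order is optimized.

**Recomputed networks.** One can instead compute each conditional separately, so that information may cross positions not yet generated. Biazzo et al. (2024) and Del Bono et al. (2024) do this for spin systems, and the latter observe that the depth needed tracks the correlation length. Feng & Yin (2018) prove that spatial mixing permits local approximation of conditionals. Our lower bound shows that rapid mixing gives no comparable guarantee under masking, in any order.

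**Decoding orders.** Trinquier et al. (2021) compare orders for protein families, and Biswal et al. (2026) select orders that simplify the conditionals of an Ising model. A recent preprint (arXiv:2612.40083) shows that a model which reads a window of recent variables is exact precisely when the window spans every bond. These works do not restrict information to increasing paths.

Our construction draws on the fill-in paths of Rose et al. (1976), region growing with the recursive charging of Seymour (1995), and the geometrically spaced pointers of skip lists (Pugh, 1990). The difficulty here is that a pointer must be built from residues that have not yet been generated.

## 3 Methods

We first describe what a masked decoder can see and which distributions it should fit. We then give an algorithm that orders the residues so that the two nearly agree.

### 3.1 Masked Decoders

Let $\Gamma$ be a directed graph on residues $1,\dots,n$, and let $\prec$ be a total order. The order may depend on the structure and the target distribution, but not on the sampled letters. The *receptive field* $A_L(i)$ is the set of $j$ for which $\Gamma$ has a path

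$$j=j_0\to j_1\to\dots\to j_r=i,\qquad j_0\prec j_1\prec\dots\prec j_r,\qquad 1\le r\le L.$$

A *masked decoder of depth $L$* is any distribution on sequences $s\in\{1,\dots,20\}^n$ of the form

$$q(s)=\prod_i q_i\big(s_i\mid s_{A_L(i)}\big).\tag{1}$$

The functions $q_i$ are arbitrary and may depend on the entire structure.

In GVP-GNN, a message from $j$ to $i$ may use $s_j$ and the decoder state of $j$ when $j\prec i$. Otherwise it uses only the encoder. By induction, the state of $i$ after $L$ layers depends on $s$ only through $s_{A_L(i)}$. The network therefore has the form (1) with $L=3$. Conversely, $L$ sufficiently wide masked layers can forward all of $s_{A_L(i)}$ to $i$. Our upper bounds assume an unrestricted, position-specific output function at that point.

For comparison, a *recomputed decoder of depth $L$* lets $q_i$ read every earlier residue that has a path of at most $L$ edges to $i$, whether or not the path is increasing.

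### 3.2 Representations of Proteins

A *backbone* is a sequence of $n\ge32$ points in $\mathbb R^3$, with consecutive points at distance 1 and all pairs at distance at least 1. The graph $\Gamma$ has an edge $j\to i$ when $j$ belongs to the set $\mathcal N(i)$ of the 30 nearest neighbors of $i$. Ties are broken arbitrarily.

Every edge of $\Gamma$ has length at most 30, because the chain supplies 30 residues within that distance. By volume, at most 26 other residues lie within distance 1 of any residue. Consecutive residues are therefore neighbors of each other.

A *contact graph* is an undirected graph $H$ on the residues such that **any two residues within distance two in $H$ are joined in both directions in $\Gamma$**. Informally, interactions reach at most half as far as messages. For scale, Jing et al. (2021) report a message radius of about 13 angstroms. A *Potts model* on $H$ with coupling bound $\beta$ is

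$$p(s)\propto\exp\Big(\sum_i h_i(s_i)+\sum_{ij\in E(H)}J_{ij}(s_i,s_j)\Big),\qquad |J_{ij}|\le\beta,$$

where the fields $h_i$ are arbitrary real functions.

### 3.3 Ordering Algorithm

In a graph with ordered vertices, call a pair $a\prec b$ *exposed* if some path joins $a$ to $b$ with all its interior vertices after $b$. A single edge counts as such a path. By the Markov property, the conditional law of $s_b$ given all earlier letters depends only on those $s_a$ for which $(a,b)$ is exposed. We therefore want a short increasing route for every exposed pair.

Algorithm 1 deletes a few edges and orders the vertices in *batches*, each of which is a path. A *piece* is a component of the current graph on the vertices not yet ordered. Suppose that an earlier batch $(u_0,\dots,u_r)$ is adjacent to a piece $C$. Let $i$ be the least index for which $u_i$ has a neighbor in $C$. Fix one such neighbor and call it the *port* of the batch in $C$.

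> **Algorithm 1: Decoding order**
>
> **Input:** A graph $G$ with at most $m$ vertices, where $m\ge4$, and $\delta\in(0,1]$.
>
> **Output:** A spanning subgraph $G'$ and an order.
>
> Set $G'\gets G$, $\eta\gets\delta/\ln m$ and $g\gets\lceil\log_2m\rceil$. While a piece $C$ remains, perform the first applicable step.
>
> 1. **Cut.** If some ball $B$ of $G'[C]$ has $|B|\le|C|/2$ and at most $\eta|B|\ln(|C|/|B|)$ edges to $C\setminus B$, delete those edges from $G'$.
> 2. **Start.** If no earlier batch is adjacent to $C$, append any vertex of $C$ as a batch of *level* 0.
> 3. **Extend.** Among the batches adjacent to $C$, call the latest the *parent*, and let $\ell$ be its level plus one. Call the latest one of level at most $\ell-2^{\,\ell\bmod g}$ the *target*. If there is none, the target is the parent. Take a shortest path $u_0,\dots,u_r$ in $G'[C]$ from the parent's port to the target's port. Append it as a batch of level $\ell$, with even indices ascending and then odd indices descending: $u_0,u_2,u_4,\dots,u_5,u_3,u_1$.

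Each batch goes out to an older batch on its even vertices and brings information back on its odd vertices. This is where messages that span two contacts are used.

**Theorem 1.** *Let $G$ have maximum degree at most $d$, where $d\ge1$. Algorithm 1 runs in polynomial time and deletes at most $\delta|V(G)|$ edges. Every exposed pair of $G'$ is joined by an increasing sequence of*

$$O\big(d\,\delta^{-1}\log^3m\,\log\log m\big)$$

*vertices in which consecutive vertices are within distance two in $G$.*

The proof is in Appendix A. It makes no use of geometry.

## 4 Evaluation Metric and Test Backbones

**Excess log-perplexity.** The perplexity of $q$ on sequences drawn from $p$ is $\exp(-\frac1n\mathbb E_p\ln q)$. It exceeds the perplexity of $p$ itself by the factor $\exp(\frac1n\mathrm{KL}(p\Vert q))$. Let $\Delta_L(p,\prec)$ be the minimum of $\frac1n\mathrm{KL}(p\Vert q)$ over masked decoders of depth $L$. By the chain rule, the best $q_i$ is $p(s_i\mid s_{A_L(i)})$, so

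$$\Delta_L(p,\prec)=\frac1n\sum_i I\big(s_i;s_{\prec i}\mid s_{A_L(i)}\big).\tag{2}$$

The *copy model* on a graph has no fields and has $J_{ij}(s_i,s_j)=\beta\,\mathbf 1[s_i=s_j]$, with $\beta>0$. On a path it is a Markov chain with uniform marginals. Each step keeps the letter with probability $(e^\beta-1)/(e^\beta+19)$ and otherwise resamples it uniformly. Let $I_r(\beta)$ be the mutual information between letters $r$ steps apart. It is positive, nonincreasing in $r$, and tends to $\ln20$ as $\beta\to\infty$.

**The rod.** Let $T\ge4$ be even. The rod fills the box $\{0,1,2,3\}\times\{0,1,2\}\times\{1,\dots,T\}$ and four bridge sites $(x,0,T+1)$, so $n=12T+4$. In each plane of constant $x$, the chain snakes between $(y,z)=(0,1)$ and $(0,T)$, completing one height at a time. It ascends the plane $x=0$, crosses the bridge, descends $x=3$, ascends $x=2$ and descends $x=1$. The graph $H$ consists of the $3T$ *rungs*, the four-vertex paths in the box parallel to the $x$-axis.

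**The mesh.** The mesh has $N$ long parallel strands in one plane and $N$ perpendicular strands above them. They touch at $N/2$ crossings, chosen so that the contact graph has no short cycle. Appendix C gives coordinates.

## 5 Results

**Table 1.** The order determines the worst-case depth needed for excess log-perplexity $\epsilon$. Targets are Potts models on contact graphs, $\beta>0$ is fixed, and $\epsilon$ is small in terms of $\beta$. The first row fixes $\epsilon$ and lets $n$ grow. The other rows take the worst case over all lengths.

| Order | Lower bound | Upper bound |
|---|---|---|
| Chain | $\Omega(n)$ | $n-1$ |
| Uniformly random, loss averaged over orders | no depth suffices | none |
| Best for the structure | $\Omega(\epsilon^{-1}\log\frac1\epsilon)$ | $O(\epsilon^{-1}\log^3\frac1\epsilon\,\log\log\frac1\epsilon)$ |

**Chain order.** The chain is itself an increasing path, so depth $n-1$ represents every distribution. This is optimal up to a constant factor.

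**Theorem 2.** *The rungs of the rod form a contact graph. For the copy model $p$ on the rungs, the chain order, and every $L\ge1$,*

$$\Delta_L(p,\prec)\ge\Big(\frac14-\frac{6L+7}{n}\Big)I_3(\beta).$$

*If residues are instead ordered by their $x$-coordinate, depth 1 is exact.*

As $\beta,n\to\infty$, the perplexity of $p$ tends to $20^{1/4}\approx2.11$. For $L=o(n)$, the resulting lower bound on the decoder's perplexity tends to its square, about $4.47$. The effect also appears at ordinary protein lengths. For $n=244$, $L=3$ and large $\beta$, the ratio of the two perplexities exceeds $1.55$.

**Random order.** In a random order, some residues precede all of their neighbors and see no letters at any depth.

**Theorem 3.** *For every backbone, every distribution $p$, every $L$, and a uniformly random order,*

$$\mathbb E_\prec\,\Delta_L(p,\prec)\ge\frac1{992\,n}\sum_b\ \max_{a\notin\mathcal N(b)\cup\{b\}}I(s_a;s_b).$$

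*For the copy model on the chain, this is at least $I_{31}(\beta)/992$.*

On the rod, the chain is a contact graph, which gives the second row of Table 1. The theorem bounds the order-averaged loss used in training. It does not bound the divergence of the mixture over orders.

**Best order.** The next two theorems determine the optimal worst-case depth up to a factor $O(\log^2\frac1\epsilon\,\log\log\frac1\epsilon)$ for fixed $\beta$.

**Theorem 4.** *Let $\beta,\epsilon>0$ and $t=\max(\beta/\epsilon,16)$. For every backbone and contact graph $H$, one can compute in polynomial time a single order such that $\Delta_L(p,\prec)\le\epsilon$ for all Potts models $p$ on $H$ with coupling bound $\beta$, where*

$$L=O\big(t\log^3t\,\log\log t\big).$$

*The implied constant is absolute.*

**Theorem 5.** *For every $\beta>0$ there are $c,\epsilon_0>0$ with the following property. For each $0<\epsilon<\epsilon_0$, there is a mesh with $O(\epsilon^{-2})$ residues, a contact graph of maximum degree three, and a Potts model $p$ with coupling bound $\beta$ such that*

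$$\Delta_L(p,\prec)>\epsilon\qquad\text{for every order and every }L\le c\,\epsilon^{-1}\ln(1/\epsilon).$$

Theorem 4 is proved in Appendix A, Theorems 2 and 3 in Appendix B, and Theorem 5 in Appendix C.

**Ablations.** We now remove, in turn, the mask and the two-step assumption on contacts.

**Proposition 6.**

*(a) In every order, a recomputed decoder of depth 2 is exact for the model of Theorem 2. If $\beta\le1/4$, one of depth $O(\log(1/\epsilon))$ has excess at most $\epsilon$ for the model of Theorem 5.*

*(b) If only the edges of $H$ are required to lie in $\Gamma$ in both directions, Theorem 4 holds with $L=O(t^3)$.*

Part (a) is a standard consequence of spatial mixing. Together with Theorem 5, it shows that masking can increase the required depth exponentially, even for weak couplings and the best order.

## 6 Conclusion

Causal masking on a sparse graph puts a floor under perplexity that no structure encoder can lower. In the chain order, removing this floor can take depth linear in the length of the protein. For bounded couplings on a contact graph, an order computed from the structure needs depth only nearly linear in $1/\epsilon$, and this is optimal up to logarithmic factors.

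Our constants are large and our hard instances are synthetic, so the size of the effect on natural proteins is a question for experiment. Two mathematical questions also remain: the correct power of the logarithm, and whether nearly linear depth suffices under the weaker assumption of Proposition 6(b).

## A Properties of the Ordering Algorithm

### A.1 Proof of Theorem 1

We show that batches are short, that any two relevant batches are joined by a short chain of pointers, and that each pointer can be followed in increasing order.

Every iteration deletes an edge or orders a vertex, and there are polynomially many balls to test. The running time is therefore polynomial.

**Few edges are deleted.** At a cut, charge $\eta\ln(|C|/|B|)$ to each vertex of $B$. These charges cover the deleted edges. The piece of a charged vertex shrinks from $C$ to $B$, and pieces never grow. The charges to one vertex thus sum to at most $\eta\ln m=\delta$.

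**Batches are short.** Suppose that $C$ admits no cut. Let $B_r$ be the ball of radius $r$ about any vertex of $C$, and put $y_r=\ln(|C|/|B_r|)$. While $|B_r|\le|C|/2$, more than $\eta|B_r|y_r$ edges leave $B_r$ within $C$. Hence $|B_{r+1}|\ge|B_r|(1+\eta y_r/d)$. Since $\eta y_r/d\le1$,

$$y_{r+1}\le y_r-\ln(1+\eta y_r/d)\le\Big(1-\frac\eta{2d}\Big)y_r.$$

We have $y_0\le\ln m$, and $y_r\ge\ln2$ whenever $|B_r|\le|C|/2$. So every ball of radius

$$\rho=\big\lfloor(2d/\eta)\ln\log_2m\big\rfloor+1$$

contains more than half of $C$. Any two such balls meet. Each batch therefore has at most $D=2\rho+1$ vertices, and $D=O(d\,\delta^{-1}\log m\log\log m)$.

**Adjacent batches are ancestors.** Write $C(P)$ for the piece from which batch $P$ was taken, and $\partial P$ for the set of earlier batches adjacent to $C(P)$. An edge with an ordered endpoint is never deleted, so these adjacencies can be read in the final graph $G'$.

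Let $R\in\partial P$. When $R$ was chosen, the set $C(P)$ was unordered, connected and adjacent to $R$. Thus $C(P)\subseteq C(R)$. It follows that

$$Q,R\in\partial P\ \text{ and }\ Q\text{ earlier than }R\quad\Longrightarrow\quad Q\in\partial R.\tag{3}$$

Apply (3) with $R$ the parent of $P$. By induction, every member of $\partial P$ is an ancestor of $P$ in the forest of parent relations. In particular, levels strictly increase with time within $\partial P$.

**Pointer chains are short.** Write $R'\to R$, and call this a *link*, if $R'$ is the parent or target of $R$. We claim that if $Q\in\partial R\cup\{R\}$, then a chain of at most $g^2$ links leads from $Q$ to $R$.

Walk backward from $R$, and let the *gap* be the level of the current batch minus that of $Q$. We maintain that the current batch is $Q$ or has $Q$ in its boundary. By (3), this is preserved by a move to the parent, and by a move to a target whose level is at least that of $Q$.

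The gap is initially less than $m\le2^g$. Suppose that it is less than $2^{j+1}$, where $0\le j<g$. Move to parents until the gap is less than $2^j$ or the current level $\ell$ is congruent to $j$ modulo $g$. This takes at most $g-1$ moves. If the gap is still at least $2^j$, then $Q$ was a candidate for the target of the current batch. The target therefore has level between that of $Q$ and $\ell-2^j$. Moving to it makes the gap less than $2^j$. Doing this for $j=g-1,\dots,0$ proves the claim.

**Links carry information.** In a batch $(u_0,\dots,u_r)$, vertices that are consecutive in the order are within distance two in $G$. Any vertex can therefore reach any later vertex of its batch in at most $D-1$ increasing steps. Call $u_r$ and the vertices after it the *return vertices*. They include all vertices of odd index. Both $u_0$ and $u_r$ precede or equal every return vertex.

Consider a link $Q\to R$ with $Q=(u_0,\dots,u_r)$. Let $i$ be the least index with $u_i$ adjacent to $C(R)$. Define the *exit* of the link to be $u_i$ if this is a return vertex, and $u_{i+1}$ otherwise. The exit has three properties.

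1. It is a return vertex of $Q$.
2. It follows or equals every $u_j$ with $j\ge i$, and hence every vertex of $Q$ adjacent to $C(R)$.
3. It is within distance two of the port of $Q$ in $C(R)$, which is an endpoint of the path $R$.

**Conclusion.** Let $(a,b)$ be exposed in $G'$, with $a$ in batch $Q$ and $b$ in batch $P$. If $Q=P$, fewer than $D$ steps suffice. Otherwise, every vertex of the exposing path except $a$ was unordered just before $P$ was chosen. These vertices lie in $C(P)$, so $a$ is adjacent to $C(P)$ and $Q\in\partial P$.

By (3) and the claim, there is a chain $Q=Q_0\to\dots\to Q_k=P$ with $k\le g^2+1$ in which $Q_{k-1}$ is the parent of $P$. Since $C(P)\subseteq C(Q_1)$, property 2 lets us move from $a$ to the exit of the first link. Property 3 takes us to an endpoint of $Q_1$, and property 1 lets us continue to the next exit. Repeating this, we enter $P$ at its parent's port. This is the first vertex of $P$, so we can continue to $b$. The total number of steps is at most $(g^2+2)D$. ∎

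### A.2 Proof of Theorem 4

Put $\delta=1/(4t)$ and $R=\lceil1350/\delta\rceil$. The graph $H$ has maximum degree at most 30, so it has at most $15n$ edges. Each has length at most 30.

Partition space into half-open cubes of side $R$. Along each axis, an edge is cut by at most 30 of the $R$ integer shifts of the partition. Choosing the best shift on each axis cuts at most $3\cdot30\cdot15n/R\le\delta n$ edges. By volume, a cube contains at most $m=2(R+1)^3=O(t^3)$ residues.

Delete the edges between cubes, run Algorithm 1 in each cube, and concatenate the orders. The resulting graph $H'$ omits a set $F$ of at most $2\delta n$ edges of $H$. By Theorem 1 and the definition of a contact graph, $a\in A_L(b)$ for every exposed pair $(a,b)$ of $H'$, with $L=O(t\log^3t\log\log t)$.

Let $q$ be the Potts model obtained from $p$ by dropping the couplings on $F$. Consider the component of $b$ in the subgraph of $H'$ induced by $b$ and all later residues. Under $q$, its law given $s_{\prec b}$ depends only on the earlier residues adjacent to it. These are exactly the residues $a$ with $(a,b)$ exposed. Hence $q$ has the form (1).

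Finally, put $U(s)=\sum_{ij\in F}J_{ij}(s_i,s_j)$. Then

$$\ln\frac{p(s)}{q(s)}=U(s)-\ln\mathbb E_qe^{U}\le2\beta|F|.$$

Therefore $\frac1n\mathrm{KL}(p\Vert q)\le4\beta\delta\le\epsilon$. ∎

### A.3 Proof of Proposition 6(b)

Use the same cubes, and order each by the discovery times of a depth-first search. If $(a,b)$ is exposed, then $b$ is reachable through undiscovered vertices when $a$ is discovered. So $b$ is a descendant of $a$. The tree path from $a$ to $b$ is increasing, uses only edges of $H$, and has fewer than $m=O(t^3)$ edges. The rest of Section A.2 is unchanged. ∎

## B Chain Order and Random Order

### B.1 Proof of Theorem 2

Exactly 32 nonzero lattice vectors have length at most 2. At any site of the rod, at least one of the offsets $\pm(2,0,0)$ and at least one of $\pm(0,2,0)$ is unoccupied. So all residues within distance 2 are among the 30 nearest. Both the union of the rungs and the chain are therefore contact graphs.

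Consider a residue $(3,y,z)$ with $3\le z\le T-2$. If $y\in\{0,2\}$, the planes $x=3,2,1$ contain respectively 14, 13 and 9 other residues at squared distance at most 8. If $y=1$, the counts are at least as large. All 30 nearest neighbors are thus at distance less than 3.

The residues that precede $(3,y,z)$ lie in the plane $x=0$, on the bridge, or in the plane $x=3$ at height at least $z$. The first two groups are at distance at least 3. Every earlier neighbor therefore lies in the plane $x=3$, at a height in $[z,z+2]$.

Let $b=(3,y,z)$ with $3\le z\le T-2L$. Iterating this observation shows that $A_L(b)$ lies in the plane $x=3$, and so contains no residue of the rung of $b$. That rung is independent of all other residues. Its only residue before $b$ is $a=(0,y,z)$. The term of $b$ in (2) is therefore $I(s_a;s_b)=I_3(\beta)$. The number of such $b$ is at least

$$3(T-2L-2)=n/4-6L-7,$$

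which proves the bound. In the order by $x$-coordinate, each rung is generated as a Markov chain, so depth 1 is exact. ∎

As $\beta\to\infty$, the entropy of $p$ tends to $(3T+4)\ln20=(n/4+3)\ln20$. This gives the limiting perplexities in Section 5.

### B.2 Proof of Theorem 3

Fix $b$ and $a\notin\mathcal N(b)\cup\{b\}$. With probability $1/(32\cdot31)=1/992$, the residue $a$ comes first and $b$ second among the 32 residues of $\mathcal N(b)\cup\{a,b\}$. On this event $A_L(b)$ is empty and $a\prec b$. The term of $b$ in (2) is then at least $I(s_a;s_b)$. Summing over $b$ proves the first claim.

At least 31 other residues lie within 31 chain positions of $b$, and one of them is outside $\mathcal N(b)$. This proves the second claim. ∎

## C A Lower Bound for Every Order

We construct a contact graph with many cycles, all of them long. We then show that in any order, every cycle contains a residue that cannot see a nearby residue on which it depends.

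### C.1 Construction of the Mesh

Let $N$ be large and even. For $1\le i,j\le N$, define the *strands*

$$\text{row }i=\{(x,N+i,0):0\le x\le3N\},\qquad\text{column }j=\{(N+j,y,1):0\le y\le3N\}.$$

Start at $(0,N+1,0)$ and traverse the rows in alternating directions, joining consecutive rows by unit *connectors*. Follow the connector

$$(0,2N,0)\to(0,2N,1)\to(0,0,1)\to(N+1,0,1),$$

and then traverse the columns in the same way. Scale this self-avoiding lattice path by 100 and place a residue at each integer point on it.

Let $M$ be the path whose vertices are the $2N$ strands and whose edges are the connectors. Put $\gamma=\lfloor\log_2(N/6)\rfloor$. In the manner of Erdős & Sachs (1963), greedily add $N/2$ matching edges, each joining an unmatched row to an unmatched column at current distance greater than $\gamma$. This is possible because a ball of radius $\gamma$ has fewer than $3\cdot2^\gamma\le N/2$ vertices, while more than $N/2$ columns are unmatched. Every cycle of the resulting graph $M$ has more than $\gamma$ edges.

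For each matched pair $(i,j)$, put $X=100(N+j)$ and $Y=100(N+i)$. Replace the step between $(X,Y,100)$ and $(X,Y+1,100)$ by a *finger* of unit steps,

$$(X,Y,100)\to(X,Y,1)\to(X,Y+1,1)\to(X,Y+1,100).$$

The result is a backbone with $n=600N^2+599N+1\le700N^2$ residues. Let $H$ consist of the chain and the $N/2$ *cross edges* from $(X,Y,0)$ to $(X,Y,1)$. It has maximum degree three.

**Lemma 7.** *Put $K=400$.*

1. *$H$ is a contact graph.*
2. *The endpoints of every edge of $\Gamma$ are within distance $K$ in $H$.*
3. *Distinct cross edges are at distance at least $100N$ in $H$.*
4. *Every cycle of $H$ has length at least $50N\gamma$.*

*Proof.* (1) Edges of $H$ have unit length. The residues within distance 2 of a given residue lie on at most three lattice lines, so there are at most 15 of them.

(2) The endpoints are within Euclidean distance 30. If neither is on a finger, they lie on equal or consecutive edges of the scaled path. The chain then joins them in at most $200+198$ steps. Otherwise, both lie within horizontal distance 31 of some matched position $(X,Y)$. Each is then on the finger, row or column at that position, within 140 steps of $(X,Y,1)$.

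(3) Each strand, including its finger, has at most one vertex of degree three. That vertex is at least $100N$ steps from both ends of the strand.

(4) The connectors and cross edges used by a cycle of $H$ form a nonempty subgraph of $M$ with even degrees. This subgraph contains a cycle of $M$. At least half of that cycle's edges are connectors, since the others form a matching. A cycle of $H$ that uses a connector also uses the last $100N$ edges of the preceding strand. These sets of edges are disjoint for distinct connectors. ∎

### C.2 Every Cycle Contains a Blind Residue

Put $K'=6K+6$. Fix any order and any $L\le N\gamma/10$. Call $b$ *blind* if there is a residue $a\prec b$ with $a\notin A_L(b)$ that is joined to $b$ by a path in $H$ of length less than $2K'$ whose interior vertices all come after $b$.

**Lemma 8.** *For large $N$, at least $N/4$ residues are blind.*

*Proof.* Take any cycle of $H$. Call an arc of the cycle *open* if its interior vertices come after both of its endpoints. The two earliest vertices divide the cycle into two open arcs, and one has length at least $K'$. The earliest interior vertex of an open arc divides it into two open arcs. By repeatedly keeping the longer part, we obtain an open arc with length in $[K',2K')$. Let $a\prec b$ be its endpoints.

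By Lemma 7(3), this arc has at most two vertices of degree three. It has at least $6K+5$ interior vertices, so its interior contains $2K+1$ consecutive vertices of degree two. Let $v$ be the middle one. The ball of radius $K$ about $v$ in $H$ consists of exactly these vertices, all of which come after $b$.

Suppose that $a\in A_L(b)$. An increasing path from $a$ to $b$ contains no vertex after $b$, so it avoids this ball. By Lemma 7(2), each of its edges can be replaced by a path in $H$ of length at most $K$, and these paths avoid $v$. We obtain a walk from $a$ to $b$ in $H-v$ of length at most $KL$. Together with the arc, it yields a cycle through $v$ of length at most

$$KL+2K'\le40N\gamma+2K'<50N\gamma.$$

This contradicts Lemma 7(4). Hence $b$ is blind.

Let $k$ be the number of blind residues, and assume $k<n$, since otherwise we are done. Deleting them leaves a forest. As $H$ has $n-1+N/2$ edges and maximum degree three,

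$$n-1+N/2-3k\le n-k-1.$$

Thus $k\ge N/4$. ∎

### C.3 Proof of Theorem 5

Split the alphabet into two classes of ten letters, and let $\sigma_i\in\{\pm1\}$ record the class of $s_i$. Let $p$ have no fields and couplings $\beta\sigma_i\sigma_j$ on $H$. The spins $\sigma$ follow the ferromagnetic Ising model. Given the spins, the letters are independent and uniform in their classes.

We use the standard monotonicity of this model (Holley, 1974). If two assignments to the same set of spins are ordered coordinatewise, then the two conditional laws have a coupling that is ordered coordinatewise.

Write $\varphi(u)=(1+\tanh u)/2$. Given all other spins, $\sigma_i=+1$ with probability $\varphi(\beta\sum_{j\sim i}\sigma_j)$. Under any conditioning on other spins, each value of $\sigma_i$ therefore has probability at least $\alpha=\varphi(-3\beta)$. Put

$$\kappa=\min_{|y|\le2}\big[\varphi(\beta(y+1))-\varphi(\beta(y-1))\big]\in(0,1).$$

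**Lemma 9.** *Let $w_0,\dots,w_r$ be a path in $H$, and let $\xi$ fix any set of spins off the path. Then*

$$p(\sigma_{w_r}=+\mid\sigma_{w_0}=+,\xi)-p(\sigma_{w_r}=+\mid\sigma_{w_0}=-,\xi)\ge\kappa^r.$$

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Define

$$\pi_x=p(\sigma_{w_1}=+\mid\sigma_{w_0}=x,\xi),\qquad f(x,y)=p(\sigma_{w_r}=+\mid\sigma_{w_0}=x,\sigma_{w_1}=y,\xi).$$

Let $Z$ be the sum of the spins at the neighbors of $w_1$ other than $w_0$, so $|Z|\le2$. Then $\pi_x=\mathbb E[\varphi(\beta(x+Z))\mid\sigma_{w_0}=x,\xi]$. Since $Z$ is stochastically increasing in $x$, we get $\pi_+-\pi_-\ge\kappa$.

Monotonicity also gives $f(+,y)\ge f(-,y)$. The difference in the lemma is therefore at least

$$(\pi_+-\pi_-)\big(f(-,+)-f(-,-)\big).$$

The second factor is at least $\kappa^{r-1}$, by induction with $\sigma_{w_0}=-$ added to $\xi$. ∎

Let $b$ be blind, with witness $a$. Let $E$ be the set of residues before $b$ other than $a$. Since $A_L(b)\subseteq E$, the chain rule and data processing give

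$$I\big(s_b;s_{\prec b}\mid s_{A_L(b)}\big)\ge I(s_b;s_a\mid s_E)\ge I(\sigma_b;\sigma_a\mid s_E).$$

Fix $s_E$. The witnessing path avoids $E$, so by Lemma 9, changing $\sigma_a$ changes the probability of $\sigma_b=+$ by some $\theta\ge\kappa^{2K'}$. Let $\pi$ be the conditional probability of $\sigma_a=+$. Pinsker's inequality bounds the mutual information from below by

$$2\pi(1-\pi)\theta^2\ge c_\beta:=2\alpha^2\kappa^{4K'}.$$

By (2) and Lemma 8, every order and every $L\le N\gamma/10$ satisfy

$$\Delta_L(p,\prec)\ge\frac{(N/4)\,c_\beta}{700N^2}=\frac{c_\beta}{2800N}.$$

Take $N$ to be the largest even integer less than $c_\beta/(2800\epsilon)$. For small $\epsilon$, we have $n=O(\epsilon^{-2})$ and $N\gamma/10\ge c\,\epsilon^{-1}\ln(1/\epsilon)$, where $c>0$ depends only on $\beta$. ∎

### C.4 Proof of Proposition 6(a)

On the rod, any two residues of a rung are within two edges of $\Gamma$. Since the rungs are independent, a recomputed decoder of depth 2 is exact.

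On the mesh, let $q_i$ be the conditional law of $s_i$ given the earlier residues within distance $L$ of $i$ in $H$. Fix those residues. Let $p_+$ and $p_-$ be the laws obtained by also setting all other earlier spins to $+$ and to $-$. By monotonicity, both $q_i(\sigma_i=+)$ and $p(\sigma_i=+\mid s_{\prec i})$ lie between $p_-(\sigma_i=+)$ and $p_+(\sigma_i=+)$.

Couple $p_-$ and $p_+$ monotonically, and let $e(u)=p_+(\sigma_u=+)-p_-(\sigma_u=+)$ be the probability that they disagree at $u$. It is zero at every fixed spin within distance $L$ of $i$. Changing one neighbor changes the conditional probability of a spin by at most $\tanh\beta\le1/4$. At every free spin, therefore,

$$e(u)\le\tfrac14\sum_{w\sim u}e(w)\le\tfrac34\max_{w\sim u}e(w).$$

Iterating gives $e(i)\le(3/4)^L$. Both conditional laws are uniform within each class of letters. Bounding the KL divergence between their spin laws by the $\chi^2$ divergence gives

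$$\frac1n\mathrm{KL}(p\Vert q)\le\alpha^{-2}(3/4)^{2L}.$$

This is at most $\epsilon$ for some $L=O(\log(1/\epsilon))$. ∎
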